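# Rates of Approximation in $\mathcal L^p$-spaces and the Choice of Activation Function

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The variation of a function with respect to sigmoidal perceptrons is the same for all sigmoids. We ask whether this holds for its true rate of approximation as well. We consider one-hidden-layer networks in a fixed dimension $d\ge2$, with polynomially bounded output weights, and targets that vanish near the boundary of the domain. Rates are measured by their exponents.

For $2\le p\le4$, every target has the same exponent in $\mathcal L^p$, capped at $1$, for all sigmoids in a class containing the Heaviside, ramp and logistic functions. For $1\le p<2$, Heaviside units retain at least the fraction $p/2$ of the logistic exponent, up to the same cap. This fraction is attained by a power singularity. For all sufficiently large $p$, and in the supremum norm, independence of the activation fails again. The values of $p$ between $4$ and this last range remain open.

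**Keywords:** Neural networks, rates of approximation, activation function, Radon transform, incidences of lines

---

Šámalová [S08, Theorem 2.9], extending [KKK97], showed that the $\mathcal G_\sigma$-variation of a function in $\mathcal L^p$ does not depend on the sigmoid $\sigma$. Estimates of Maurey–Jones–Barron type are therefore identical for all sigmoids. She pointed out that this concerns upper bounds only, and left open whether a given function can in fact be approximated faster with some activations than with others. She also noted that her theorem does not cover the supremum norm. We show that the answer depends on $p$, and not monotonically.

In Section 1 we recall earlier work and define the exponent $\alpha_\sigma(f)$. It is the best power of $1/n$ attained on $f$ by networks with $n$ units and polynomially bounded output weights. We also define the class of *regular* activations with which we work.

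In Section 2 we discretize the integral representation given by the Radon transform. A network with $n$ regular units, multiplied by a cutoff, becomes a sum of about $n$ ridge functions supported on slabs. We control these pieces by the $\mathcal L^p$-norm of the network, which may be far smaller than its coefficients.

In Section 3 we compare activations. Let $\vartheta$ be the Heaviside function, $\tau$ the logistic function and $\sigma$ any regular sigmoid. For $1\le p\le4$ and every $f$ vanishing near the boundary we prove
$$\min\Big\{1,\ \frac{\min\{p,2\}}{2}\,\alpha_\tau(f)\Big\}\ \le\ \alpha_\vartheta(f)\ \le\ \alpha_\sigma(f)\ \le\ \alpha_\tau(f).$$
No smoothness or finite variation of $f$ is assumed.

In Section 4 we show that independence fails both for smaller $p$ and for much larger $p$. For $p<2$ the planar peak $|x|^{-\gamma}$ has exponent exactly $2/p-\gamma$ with logistic units and exactly $1-p\gamma/2$ with Heaviside units. For large $p$, including $p=\infty$, we obtain a gap from a configuration of lines.

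Both failures have the same cause. Smooth units can cancel almost perfectly on a part of the domain, whereas jumps leave errors along entire hyperplanes. Small $p$ penalizes the spreading of these errors. Large $p$ penalizes their accumulation where many hyperplanes meet.

## 1 Rates of Approximation

### 1.1 Known Results

Maurey [Ps81], Jones [Jo92] and Barron [Ba93] bound the error in a Hilbert space by the variation, and Darken et al. [DDGS93] do so in $\mathcal L^p$. Makovoz [Mk96] improved the exponent for perceptrons, and Siegel and Xu [SX24] proved matching lower bounds on variation balls.

For Sobolev classes see Mhaskar [Mh96], Petrushev [Pe98], and Mao, Siegel and Xu [MSX24], who treat $p\ge2$ and list $p<2$ as open. Critical Besov classes, with the error in Hilbert norms, are treated by Wang [Wa26]. These are worst-case results for classes, and they do not compare two activations on one target. On the difficulty of inverse theorems for individual targets see [DHP21].

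DasGupta and Schnitger [DS93] compare activations up to polynomial changes of size, which do not preserve exponents. Some restriction on the networks is unavoidable: Maiorov and Pinkus [MP99] constructed a sigmoid whose networks, with unrestricted weights, imitate sums of arbitrary ridge functions.

The closest work is the ridgelet theory of Candès [Ca99, Ca02] and Donoho [Do01]. There, ridge functions are shown to have concentrated ridgelet coefficients, and sigmoidal networks are compared with ridgelet expansions in $\mathcal L^2$. Sections 2.1 and 2.2, and the case $p=2$ of our comparison, belong to that circle of ideas. Our contribution is the behaviour for $p\ne2$.

### 1.2 The Exponent of a Function

Let $d\ge2$ and let $H\subset\mathbb R^d$ be compact with nonempty interior. Errors are measured in $\mathcal L^p(H)$. The letter $\varphi$ denotes a real function in $C_c^\infty(\operatorname{int}H)$.

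For $s:\mathbb R\to\mathbb R$, an *$s$-network* with $n$ units is a function
$$g(x)=\sum_{i=1}^n c_i\,s(a_i\cdot x+b_i).$$
Its *weight* is $\sum|c_i|$. The inner parameters are never restricted. We write $\operatorname{span}_n\mathcal G_s$ for the set of all such networks.

A *sigmoid* is a nondecreasing function with limits $0$ at $-\infty$ and $1$ at $+\infty$. A sigmoid is *smooth* if its derivative is a Schwartz function. From now on $\tau$ denotes any smooth sigmoid, for instance the logistic function.

A bounded function $s$, not necessarily monotone, is *regular* if there is a finite nonempty set $Z$ such that $s\in C^\infty(\mathbb R\setminus Z)$ and
$$|s^{(j)}(t)|\le C_j\operatorname{dist}(t,Z)^{-j}\qquad(j\ge0).$$
An affine change of variable preserves $|Z|$ and the constants $C_j$. Smooth sigmoids, the Heaviside function, the ramp $\min\{1,t_+\}$ and the arctangent are regular.

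**Definition 1.1 (Exponent)** *The number $\alpha_\sigma(f)\in[0,\infty]$ is the supremum of those $\alpha\ge0$ for which there are $A$ and $\sigma$-networks $g_n$, with at most $n$ units and weight $O(n^A)$, such that $\|f-g_n\|_p=O(n^{-\alpha})$.*

Constants in $O(\cdot)$ and $\lesssim$ may depend on $d,p,H,\varphi$, the activations, and fixed exponents such as $\varepsilon$ and $A$. They do not depend on the network or on the scales involved.

## 2 Integral Representation by Slabs

In Sections 2 and 3 we rescale so that $H$ lies in the closed unit ball $B$. The function $u$ is always supported in $B$.

### 2.1 Discretization

Fix an even $m_0\in C_c^\infty((-2,2))$ equal to $1$ on $[-1,1]$, and put $m(r)=m_0(r)-m_0(2r)$. For $\lambda=2,4,8,\dots$ let $P_\lambda$ be the Fourier multiplier $m_0(|\xi|/\lambda)$. In polar coordinates, the kernel of $P_\lambda-P_{\lambda/2}$ is
$$\lambda^d\int_{S^{d-1}}k(\lambda\,\omega\cdot z)\,d\omega,\qquad k(t)=c_d\int_{\mathbb R} m(r)|r|^{d-1}e^{irt}\,dr,$$
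where $d\omega$ is normalized. The function $k$ has Schwartz antiderivatives of every order.

By [BRV15], for every $D$ there is a set of $\asymp D^{d-1}$ points of $S^{d-1}$, at mutual distances $\gtrsim1/D$, on which the average of each polynomial of degree at most $D$ equals its spherical mean. Let $\Omega_\lambda$ be such a set for $D=20\lambda$. For $\omega\in\Omega_\lambda$ put
$$h_{\lambda,\omega}(t)=\frac{\lambda^d}{|\Omega_\lambda|}\int u(y)\,k\big(\lambda(t-\omega\cdot y)\big)\,dy.\tag{2.1}$$
The factor in front of the integral is $\asymp\lambda$.

A *cell* of scale $\lambda$ is a pair $Q=(\omega_Q,t_Q)$ with $\omega_Q\in\Omega_\lambda$ and $t_Q\in\lambda^{-1}\mathbb Z\cap[-1,1]$. Fix $\eta\in C_c^\infty((-1,1))$ whose integer translates sum to $1$, and define
$$h_Q(t)=h_{\lambda,\omega_Q}(t)\,\eta(\lambda(t-t_Q)),\qquad v_Q(u)=\int|h_Q'|,$$
$$T_Q=\{x\in B:|\omega_Q\cdot x-t_Q|\le1/\lambda\}.$$
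Each $v_Q$ is a seminorm in $u$, and $\|h_Q\|_\infty\le v_Q$.

For $|r|,|z|\le2$, the function $\omega\mapsto e^{ir\lambda\omega\cdot z}$ is within $e^{-2\lambda}$ of its Taylor polynomial of degree $20\lambda$. Hence, for $x\in B$,
$$(P_\lambda-P_{\lambda/2})u(x)=\sum_Qh_Q(\omega_Q\cdot x)+O(e^{-\lambda}\|u\|_1),\tag{2.2}$$
where the sum is over the $O(\lambda^d)$ cells of scale $\lambda$. Directly from (2.1),
$$\|h_Q^{(j)}\|_\infty\lesssim\lambda^{j+1}\|u\|_1,\qquad \|h_Q^{(j)}\|_\infty\lesssim\lambda^j\|u\|_\infty.\tag{2.3}$$

The same construction with $m_0$ in place of $m$ represents $P_\lambda u$. We call its cells *low cells*. They satisfy the first bound in (2.3).

### 2.2 Networks Occupy Few Cells

**Lemma 2.1 (Sparse representation)** *Let $s$ be regular, let $g$ be an $s$-network with $n$ units and weight $V$, and put $u=\varphi g$. Let $2\le L\le\Lambda\le L^A$, where $L$ and $\Lambda$ are powers of two. Then on $B$*
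$$P_\Lambda u(x)=\sum_{Q\in\mathcal Q}h_Q(\omega_Q\cdot x)+O(VL^{-A}),$$
*where $\mathcal Q$ consists of the $O(L^d)$ low cells of scale $L$ and of $O(nL^d)$ cells of each scale $\lambda\in(L,\Lambda]$.*

**Proof:** Consider first a single unit. After an affine change in $s$ we have $u(y)=\varphi(y)s(e\cdot y)$ with $|e|=1$. Fix $\lambda,\omega,t$. Reflecting $s$ and $e$ if necessary, assume $\omega\cdot e\ge0$. Put
$$\theta=|\omega-e|,\qquad r=\min\{1,\operatorname{dist}(t,Z)\}.$$

The component of $\omega$ orthogonal to $e$ has length at least $\theta/2$, and $s(e\cdot y)$ is constant in that direction. Integrating (2.1) by parts $j$ times in that direction gives $|h_{\lambda,\omega}(t)|\lesssim(\lambda\theta)^{-j}$.

Suppose now that $r\ge4\theta$. Split (2.1) by a smooth cutoff into a part with $|t-\omega\cdot y|\ge r/4$ and a part with $|t-\omega\cdot y|\le r/2$. The first part is $O((\lambda r)^{-j})$ by the decay of $k$. In the second, $\operatorname{dist}(e\cdot y,Z)\ge r/4$, so integration by parts in the direction $\omega$ gives the same bound.

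In all cases, therefore,
$$|h_{\lambda,\omega}(t)|\lesssim(\lambda\max\{\theta,r\})^{-j}.$$
The same holds for $h'_{\lambda,\omega}/\lambda$. Thus $v_Q\lesssim L^{-j}$ unless $Q$ is within $O(L/\lambda)$ of a point $\pm(e,z)$ with $z\in Z$. There are $O(L^d)$ such cells of each scale.

For the whole network, keep the cells that are exceptional for some unit and sum (2.2) over the scales. The omitted cells contribute $O(\Lambda^dVL^{-j})$, and $j$ is arbitrary. □

### 2.3 A Square Function Estimate

For a set $\mathcal Q$ of cells (not low cells) put
$$S_{\mathcal Q}u=\Big(\sum_{Q\in\mathcal Q}v_Q(u)^2\,\mathbf 1_{T_Q}\Big)^{1/2},\qquad\mu=\max\{1,2/p\}.$$

**Lemma 2.2 (Square function)** *Let $1\le p\le4$, and let $\mathcal Q$ consist of $n$ cells of scale $\lambda$. Then*
$$\|S_{\mathcal Q}u\|_p\lesssim n^{\mu-1}(\log\lambda)\,\|u\|_p.$$

**Proof:** The operator is sublinear. By the Marcinkiewicz interpolation theorem it suffices to treat $p=1,2,4$.

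**(A) $p=1$.** By (2.3), $v_Q\lesssim\lambda\|u\|_1$. Since $|T_Q|\lesssim1/\lambda$, we get $\|S_{\mathcal Q}u\|_1\lesssim n\|u\|_1$.

**(B) $p=2$.** Put $\nu_Q=v_Q^2/\lambda$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\sum_Q\nu_Q\lesssim\sum_{\omega\in\Omega_\lambda}\int\big(|h_{\lambda,\omega}|^2+|h'_{\lambda,\omega}/\lambda|^2\big)\lesssim\sum_{\omega\in\Omega_\lambda}\int_{\lambda/2\le|r|\le2\lambda}|\hat u(r\omega)|^2\,dr.$$
As $u$ is supported in $B$, we have $\hat u=\hat u*\psi$ for a fixed Schwartz function $\psi$, and so $|\hat u|^2\lesssim|\hat u|^2*|\psi|$. Since $\Omega_\lambda$ is separated, the segments of integration have total length $O(1)$ in every unit ball. Consequently
$$\|S_{\mathcal Q}u\|_2^2\lesssim\sum_Q\nu_Q\lesssim\|u\|_2^2.\tag{2.4}$$

**(C) $p=4$.** We count intersections of slabs, following Córdoba [Co77]. Regard cells as points of $\mathbb R^{d+1}$ and put $D(Q,Q')=\min|Q\pm Q'|$. If $T_Q$ meets $T_{Q'}$ at an angle $\theta\le\pi/2$, then $D(Q,Q')\lesssim\theta+1/\lambda$ and $|T_Q\cap T_{Q'}|\lesssim\lambda^{-2}/(\theta+1/\lambda)$. Therefore
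$$\|S_{\mathcal Q}u\|_4^4\lesssim\sum_{Q,Q'}\frac{\nu_Q\nu_{Q'}}{D(Q,Q')+1/\lambda}\lesssim\sum_r\frac1r\sum_E\nu(E)^2.\tag{2.5}$$
Here $r$ runs over the dyadic numbers in $[1/\lambda,1]$, $E$ runs over the grid cubes of side $r$, and $\nu(E)=\sum_{Q\in E}\nu_Q$.

Fix $r$ and consider the sublinear map $u\mapsto(\nu(E)^{1/2})_E$. By (2.4) it is bounded from $\mathcal L^2$ to $\ell^2$. We claim that its norm from $\mathcal L^\infty$ to $\ell^\infty$ is $O(r^{1/2})$.

Take a cell $(\omega_0,t_0)\in E$, and let $u_0$ be the restriction of $u$ to $\{|\omega_0\cdot y-t_0|\le Cr\}$, with $C$ large. By (2.4), $u_0$ gives $\nu(E)\lesssim r\|u\|_\infty^2$. The decay of $k$ gives $v_Q(u-u_0)\lesssim(\lambda r)^{-d}\|u\|_\infty$ for each of the $O((\lambda r)^d)$ cells in $E$. So $u-u_0$ gives $\nu(E)\lesssim\lambda^{-1}\|u\|_\infty^2$, and the claim follows.

Interpolation now yields $\sum_E\nu(E)^2\lesssim r\|u\|_4^4$. There are $O(\log\lambda)$ values of $r$ in (2.5), which finishes the proof. □

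## 3 Changing the Activation Function

We first treat a single profile.

**Lemma 3.1 (One variable)** *Let $h\in C_c^\infty((-1,1))$ satisfy $\|h^{(j)}\|_\infty\le C_j$ for all $j$. For every $R\ge1$ there is a $\tau$-network with $O(R^3)$ units and weight $O(1)$ that approximates $h$ uniformly on $\mathbb R$ within $O(R^{-A})$. The constants depend on $h$ only through the $C_j$.*

**Proof:** Choose $r_0>0$ so that $\widehat{\tau'}$ does not vanish on $[-2r_0,2r_0]$. Define $w$ by
$$\hat w(r)=\frac{ir\,\hat h(r)\,m_0(r/(r_0R))}{\widehat{\tau'}(r/R)}.$$
The function $w$ is real, and its Schwartz seminorms are bounded uniformly in $R$.

The integral $\int w(b)\tau(R(t-b))\,db$ equals $h$ with its Fourier transform multiplied by $m_0(r/(r_0R))$, since both have the same derivative and vanish at $-\infty$. It is therefore $h(t)+O(R^{-A})$.

The $j$-th derivative of the integrand in $b$ has $\mathcal L^1$-norm $O(R^j)$. By Poisson summation, the Riemann sum with step $R^{-2}$ has error $O(R^{-j})$ for every $j\ge2$. The terms with $|b|>R$ contribute $O(R^{-A})$ and can be omitted. □

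**Theorem 3.2 (Simulation)** *Let $s$ be regular and $\varepsilon,A>0$. Let $g$ be an $s$-network with $n\ge1$ units and weight $V$, and put $u=\varphi g$.*

*(a) If $1\le p<\infty$ and $n\le N^{1-\varepsilon}$, there is a $\tau$-network $\tilde g$ with at most $N$ units such that*
$$\|u-\tilde g\|_p\lesssim VN^{-A}.$$
*For $p=\infty$ and Lipschitz $u$, the same holds with $V+\operatorname{Lip}(u)$ on the right.*

*(b) If $1\le p\le4$, then for every $N$ there is a $\vartheta$-network $\tilde g$ with at most $N$ units such that*
$$\|u-\tilde g\|_p\lesssim N^{\varepsilon}\,\frac{n^\mu}{N}\,\|u\|_p+VN^{-A}.$$

*In both cases $\tilde g$ has weight $O(N^2V)$.*

**Proof:** We may assume that $N$ is large. For small $z$, translating a single unit by $z$ changes it by $O(|z|^{1/2})$ outside the $2|z|^{1/2}$-neighbourhoods of its singular hyperplanes. Hence
$$\|u(\cdot+z)-u\|_p\lesssim V|z|^{1/(2p)},\qquad \|u-P_\Lambda u\|_p\lesssim V\Lambda^{-1/(2p)}.$$
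For $p=\infty$ we use $\|u-P_\Lambda u\|_\infty\lesssim\operatorname{Lip}(u)/\Lambda$ instead.

Take $\Lambda$ comparable to a large fixed power of $N$, and $L\asymp N^{\varepsilon'}$ with $\varepsilon'$ small in terms of $\varepsilon$ and $d$. Apply Lemma 2.1 with a sufficiently large exponent. Up to the permitted error, $u$ is then a sum of
$$n'\lesssim nL^d\log N$$
functions $h_Q(\omega_Q\cdot x)$, $Q\in\mathcal Q$.

**(a)** By (2.3), each $h_Q/(LV)$, rescaled to $(-1,1)$, satisfies the hypothesis of Lemma 3.1 with uniform constants. Apply that lemma with $R=L^{1/3}$. The total number of units is $O(n'L)$, which is at most $N$. The total error is $O(n'VL^{-j})$ for every $j$, and the weight is $O(n'LV)$.

**(b)** If $N<4n'$, take $\tilde g=0$. Otherwise put $K=\lfloor N/n'\rfloor-2$. Write each nonzero $h_Q$ as $h^+-h^-$, where $h^\pm$ are continuous, are constant on each side of the interval of the cell, and increase from $0$ to $v_Q/2$. Let $U_Q$ be independent and uniform on $[0,1)$, and define
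$$\tilde h_Q=\frac{v_Q}K\left(\Big\lfloor\frac{Kh^+}{v_Q}+U_Q\Big\rfloor-\Big\lfloor\frac{Kh^-}{v_Q}+U_Q\Big\rfloor\right).$$
This is a $\vartheta$-network with at most $K+2$ units and weight $O(v_Q)=O(LV)$.

At each $x\in B$, the errors $(\tilde h_Q-h_Q)(\omega_Q\cdot x)$ are independent, have mean zero, and are bounded by $2K^{-1}v_Q\mathbf 1_{T_Q}(x)$. By Hoeffding's inequality, the $p$-th absolute moment of their sum is
$$\lesssim K^{-p}\Big(\sum_Q v_Q^2\mathbf 1_{T_Q}(x)\Big)^{p/2}.$$
Integrate in $x$. Use Lemma 2.2 on each scale, and (2.3) for the low cells. Some realization then has error
$$\lesssim\frac{n'}N\big(n'^{\,\mu-1}\log^2N+L^{d+1}\big)\|u\|_p.$$
This is the asserted bound. □

**Theorem 3.3 (Comparison of exponents)** *Let $1\le p<\infty$, let $\sigma$ be a regular sigmoid and $\tau$ a smooth sigmoid. For every $f\in\mathcal L^p(H)$ and $\varphi\in C_c^\infty(\operatorname{int}H)$,*
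$$\alpha_\vartheta(f)\le\alpha_\sigma(f)\le\alpha_\tau(\varphi f).$$
*If $p\le4$, then also*
$$\alpha_\vartheta(\varphi f)\ge\min\Big\{1,\ \frac{\min\{p,2\}}2\,\alpha_\sigma(f)\Big\}.$$
*If $f$ vanishes near $\partial H$, then $\varphi f$ can be replaced by $f$.*

**Proof:** The first inequality is the observation, used in [KKK97, S08], that $\sigma(Rt)\to\vartheta(t)$ for $t\ne0$ as $R\to\infty$.

Let $0<\alpha<\alpha_\sigma(f)$. Choose $\sigma$-networks $g_j$ with $2^j$ units, weight polynomial in $2^j$, and error $O(2^{-j\alpha})$. Theorem 3.2(a), applied to $g_j$ with $2^j\asymp N^{1-\varepsilon}$, gives $\alpha_\tau(\varphi f)\ge(1-\varepsilon)\alpha$. This proves the second inequality.

For the third, put $J=\lfloor\log_2N\rfloor$ and $g_{-1}=0$. The function $\varphi(g_j-g_{j-1})$ has norm $O(2^{-j\alpha})$ and comes from at most $2^{j+1}$ units. For each $j\le J$, approximate it either by zero or by Theorem 3.2(b) with $\lfloor N/(J+1)\rfloor$ units. The sum has weight polynomial in $N$, and its distance from $\varphi f$ is
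$$\lesssim N^{-\alpha}+N^{2\varepsilon}\sum_{j\le J}2^{-j\alpha}\min\{1,2^{j\mu}/N\}\lesssim N^{3\varepsilon-\min\{1,\alpha/\mu\}}.$$
Since $1/\mu=\min\{p,2\}/2$, the inequality follows. For the last assertion take $\varphi=1$ on the support of $f$. □

**Corollary 3.4 (Rates independent of $\sigma$)** *Let $2\le p\le4$, and let $f\in\mathcal L^p(H)$ vanish near $\partial H$. Then $\min\{1,\alpha_\sigma(f)\}$ is the same for all regular sigmoids $\sigma$.*

The cap $1$ cannot be raised. Take $f=\varphi(x)x_1$ with $\varphi=1$ on some cube. On $H$ the function $x_1$ is a ramp network, so $\alpha_\tau(f)=\infty$. On each segment parallel to the first axis, a $\vartheta$-network with $N$ units is a step function with at most $N$ jumps. Its error is therefore $\gtrsim1/N$.

## 4 Where the Activation Function Matters

### 4.1 Peaks in $\mathcal L^p$ for $p<2$

We show that the factor $p/2$ in Theorem 3.3 is exact.

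**Theorem 4.1 (Exact exponents of a peak)** *Let $1\le p<2$ and $0<\gamma<2/p$. Suppose that $0\in\operatorname{int}H$ and $\varphi=1$ near $0$. Then $f(x)=\varphi(x)(x_1^2+x_2^2)^{-\gamma/2}$ satisfies*
$$\alpha_\tau(f)=\frac2p-\gamma,\qquad\alpha_\vartheta(f)=1-\frac{p\gamma}2.$$
*Moreover, with no restriction on the weight,*
$$\|f-\operatorname{span}_N\mathcal G_\vartheta\|_p\gtrsim N^{-(1-p\gamma/2)}.\tag{4.1}$$

The lower bound uses a bounded analytic function with prescribed zeros, a device familiar from Turán's power sum method [Mo94].

**Proof:** By Theorem 3.3 it suffices to prove $\alpha_\tau(f)\ge2/p-\gamma$ and (4.1). We may dilate $H$, as the singularity is homogeneous.

**(A) Smooth units.** Assume $H\subset B$. For $z\in\mathbb R^2$ put $b(z)=|z|^{-\gamma}m(|z|)$. Then
$$|z|^{-\gamma}=\sum_{j\ge0}2^{j\gamma}b(2^jz)\qquad(0<|z|\le1).$$
The terms with $2^j>R$ have total $\mathcal L^p$-norm $O(R^{\gamma-2/p})$.

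Since $b$ is radial, $b(z)=\int_{S^1}s(\omega\cdot z)\,d\omega$, where $s$ is a constant multiple of the one-dimensional Fourier transform of $|r|\hat b(r,0)$. The function $s$ is regular, because the first $j$ derivatives of $r^j|r|\hat b(r,0)$ are integrable. All derivatives of $s$ are also bounded.

For $2^j\le R$, replace the integral for $b(2^jz)$ by the average over $\lceil R^{1+\varepsilon}\rceil$ equally spaced directions. The $l$-th angular derivative of the integrand is $O(R^l)$, so the error is $O(R^{-\varepsilon l})$ for every $l$.

Thus $f$ is within $O(R^{\gamma-2/p})$ of $\varphi g$, where $g$ is an $s$-network with $O(R^{1+\varepsilon}\log R)$ units and weight $O(R^\gamma)$. Theorem 3.2(a) gives $\alpha_\tau(f)\ge2/p-\gamma$.

**(B) A functional annihilating a given network.** Now dilate so that $\varphi=1$ on $[-1,1]^d$. By Fubini's theorem it is enough to prove (4.1) on the square $[-1,1]^2$, for $f(x,y)=(x^2+y^2)^{-\gamma/2}$ and large $N$. Fix $g\in\operatorname{span}_N\mathcal G_\vartheta$ and put
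$$\delta=N^{-p/2},\qquad\rho=\kappa/N,$$
where the small constant $\kappa>0$ is chosen in part (D).

For $t\in[1/2,1]$ let $D=(0,t)\times(-t,t)$. We exclude the finitely many $t$ for which $y=t$ or $y=-t$ is a jump line of $g$. The map
$$z=(y+i\delta)/x$$
sends $D$ onto the convex domain
$$\Omega=\{\operatorname{Im}z>\delta/t,\quad t\operatorname{Im}z>\delta|\operatorname{Re}z|\}.$$

Consider the nonvertical jump lines that meet $D$, and their intersections with $\partial D\cap\{x>0\}$. These are mapped to at most $2N$ points $z_l\in\partial\Omega$. Let $n_l$ be an outer unit normal of $\Omega$ at $z_l$. Define
$$W(z)=\prod_l\frac{z-z_l}{z-z_l-\rho n_l},\qquad F(z)=\frac{W(z)}{(1-iz)^2},\qquad\chi(x,y)=\frac\delta{x^2}F'(z).$$
By convexity, every factor of $W$ is analytic and has modulus at most $1$ on the $\rho/2$-neighbourhood of $\Omega$. Our functional is
$$I_t(h)=\int_0^t\big[h\chi\big]_{y=-t}^{y=t}\,dx-\int_Dh\,\partial_y\chi.$$
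The estimates in (C) show that these integrals converge absolutely for $h=f$ and for bounded $h$.

The functional vanishes on functions independent of $y$. On $\vartheta(y-ax-b)$ it equals the integral of $\chi\,dx$ along the part of the line $y=ax+b$ inside $D$. On this line $z=a+(b+i\delta)/x$, so
$$\chi\,dx=-\frac{\delta}{b+i\delta}\,dF.$$
At each endpoint $F$ vanishes, either because $z=z_l$ or because $z=\infty$. Units of the opposite orientation differ from these by a sign and a constant. Hence $I_t(g)=0$.

**(C) Size of the functional.** Put $\Delta=t-\max\{x,|y|\}$ and $r=\delta+\sqrt{x^2+y^2}$. Then
$$|1-iz|^{-2}\asymp x^2/r^2,\qquad R:=\operatorname{dist}(z,\partial\Omega)\ge\frac{\delta\Delta}{2x}.$$
Cauchy's estimates on the disc of radius $(R+\rho)/2\le|z+i|/2$ give
$$|\chi|\lesssim\frac{\delta}{r^2(\delta\Delta/x+\rho)},\qquad|\partial_y\chi|\lesssim\frac{\delta}{xr^2(\delta\Delta/x+\rho)^2}.\tag{4.2}$$

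Let $D_0=(0,\frac14)\times(-\frac14,\frac14)$. On $D_0$ we have $|\partial_y\chi|\lesssim1/(\delta r)$. The conjugate exponent $p'$ exceeds $2$, so
$$\|\partial_y\chi\|_{\mathcal L^{p'}(D_0)}\lesssim\delta^{-2/p}=N.$$
Outside $D_0$ we have $r\gtrsim1$. At each such point, the integral over $t$ of the second bound in (4.2) is $O(1/\rho)$. On the horizontal sides of $D$ we have $|\chi|\lesssim1/\rho$. Using $I_t(f)=I_t(f-g)$ and averaging these bounds over $t$, we obtain
$$\inf_t|I_t(f)|\lesssim(N+1/\rho)\,\|f-g\|_p.\tag{4.3}$$

**(D) Its value on the peak.** Replacing $W$ by $1$ turns $\chi$ into
$$\chi_0=2i\delta x(\delta+x-iy)^{-3}.$$
Pass to polar coordinates and rotate the contour of the radial integral. This gives $\int_{x>0}\chi_0\,\partial_yf=c_\gamma\delta^{-\gamma}$, where
$$c_\gamma=2\gamma\int_0^\infty\frac{q^{1-\gamma}\,dq}{(1+q)^3}\int_{-\pi/2}^{\pi/2}\cos\theta\,\sin\theta\,\sin((2-\gamma)\theta)\,d\theta>0.$$

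Integration by parts gives $I_t(f)=\int_D\chi\,\partial_yf$. We compare this with the preceding integral. Each factor of $W$ differs from $1$ by at most $\rho/R$, so $|W-1|\lesssim\min\{1,\kappa/R\}$. Cauchy's estimate then gives, on $D_0$,
$$|\chi-\chi_0|\lesssim xr^{-2}\min\{1,\kappa x/\delta\}.$$
Consequently
$$\int_{D_0}|\chi-\chi_0|\,|\partial_yf|\lesssim\delta^{-\gamma}\int_{\mathbb R^2}\frac{\min\{1,\kappa|\zeta|\}}{|\zeta|^\gamma(1+|\zeta|)^2}\,d\zeta.$$
By dominated convergence we can fix $\kappa$ so that the left side is at most $c_\gamma\delta^{-\gamma}/4$.

Outside $D_0$, the contribution of $\chi_0$ is $O(\delta)$, and by (4.2) that of $\chi$ is $O(\log N)$. Hence $|I_t(f)|\ge c_\gamma\delta^{-\gamma}/2$ for large $N$. Since $\delta^{-\gamma}=N^{p\gamma/2}$, (4.3) gives (4.1). □

### 4.2 Large $p$ and the Supremum Norm

We need lines that have many multiple points in one region and no triple point in another. The construction uses integer points on a sphere and a generic projection. Both devices are standard in incidence geometry; see for instance [SoSt13].

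**Lemma 4.2 (A family of lines)** *Let $M$ be a large integer and $L=M^{17}$. There are $L^{17}$ lines $T:y=a_Tx+b_T$ with $a_T,b_T=O(1)$, an index set $U$ of size $L^{12}$, and points $P(T,u)\in T$, $u\in U$, with abscissas $x(T,u)$, that have the following properties.*

1. *The points $(a_T,b_T)$ are $L^{-100}$-separated. A square of side $\theta\ge L^{-6}$ contains $O(M^2\theta^2L^{17})$ of them.*
2. *No point with $2\le x\le3$ is within vertical distance $L^{-300}$ of three lines.*
3. *For fixed $T$, the numbers $x(T,u)$ are at mutual distances $\gtrsim L^{-200}$. Up to errors $O(L^{-40})$, they form $L^6$ arithmetic progressions. Each has $L^6$ terms and step $\asymp L^{-6}$, starts at $0$, and ends beyond $1/20$.*
4. *For fixed $u$, the lines split into $O(L^{17}/M)$ classes. The lines of one class have the same point $P(T,u)$, and their slopes differ pairwise by at least $1/M$.*

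**Proof:** Write $w=(w',w'',w''')\in\mathbb Z^6\times\mathbb Z^6\times\mathbb Z^4$, and put $[w']=\sum_{i=1}^6w'_iL^{-i}$. The lines are indexed by
$$X=\{(j,w)\in\mathbb Z^{17}:0\le j<M,\ 0\le w_i<ML\}.$$
Let $q(j,w)=16L^2j^2-|w|^2$, and lift each $T\in\mathbb Z^{17}$ to $(T,q(T))\in\mathbb Z^{18}$. Three distinct lifted points are collinear exactly when the original points lie on a line whose direction $v$ satisfies $q(v)=0$.

Map $\mathbb R^{18}$ linearly to the plane by
$$(a,b)=M^{-1}\big(16j+[w''],\ -[w']\big),$$
and add to each coefficient of this map an independent random element of $L^{-100}\{1,\dots,L^{52}\}$.

Consider the $O(L^{51})$ triples of integer points with $|j|\le2M$ and $|w_i|\le5ML$. If the lifts of a triple are not collinear, the determinant that tests collinearity of their images is a nonzero quadratic polynomial in the coefficients. It vanishes with probability at most $2L^{-52}$. We can therefore fix a perturbation for which none of these determinants vanishes.

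The images $(a_T,b_T)$ lie in $L^{-100}\mathbb Z^2$, are distinct, and have moved by $O(L^{-45})$. Every nonzero determinant is at least $L^{-200}$ in absolute value.

*Property 1.* On a cube of side $L$ in $\mathbb Z^6$, the form $[w']$ runs through a progression of $L^6$ terms with step $L^{-6}$. So $[w']/M$ lies in a given interval of length $O(\theta)$ for a fraction $O(M\theta)$ of all $w'$. The same holds independently for $w''$.

*Property 2.* For three such lines the determinant is $O(L^{-300})$, hence zero. Their indices thus differ by vectors $(j,w)\ne0$ with $|w|=4L|j|$. For such vectors $|[w']|,|[w'']|\le8|j|$. The three lines therefore meet at a point with $|x|\le3/2$, and their slopes differ by at least $1/M$. They are then $1/(2M)$ apart for $x\ge2$, a contradiction.

*Properties 3 and 4.* For each $u',u''\in\{0,\dots,L-1\}^6$, use Lagrange's four-square theorem to choose one $u'''\in\mathbb Z^4$ with $|u|^2=16L^2$. These vectors $u$ form $U$.

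Since $q(1,u)=0$, the lines indexed by $T+\mathbb Z(1,u)$ are concurrent. Their common point $P(T,u)$ has abscissa
$$x(T,u)=\frac{[u']}{16+[u'']}+O(L^{-40}).$$
Fixing $u''$ gives the progressions. For $u\ne\tilde u$, the points $T$, $T+(1,u)$, $T+(1,\tilde u)$ are not collinear, and their determinant gives the separation of the abscissas.

The classes in property 4 are the intersections of $X$ with the cosets of $\mathbb Z(1,u)$. Each such coset contains a point with $j=0$ and $|w_i|\le5ML$, so there are $O((ML)^{16})=O(L^{17}/M)$ classes. Consecutive slopes in a class differ by at least $15/M$. □

We also use the following elementary inequality. The argument is known from leverage estimates for sparse exponential sums [EMM20].

**Lemma 4.3 (Sparse exponential sums)** *If $F(j)=\sum_{l=1}^kc_le^{ij\theta_l}$, then*
$$|F(0)|^2\le\sum_{0<|j|<2k}|F(j)|^2.$$

**Proof:** The sums with these frequencies, restricted to $\{1,\dots,2k\}$, form a subspace of $\mathbb C^{2k}$ of dimension at most $k$. The orthogonal projection onto it has a diagonal entry at most $1/2$, say at $j_0$. So every such sum $G$ satisfies $|G(j_0)|^2\le\frac12\sum_{j=1}^{2k}|G(j)|^2$. Take $G(j)=F(j-j_0)$. □

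**Proposition 4.4 (A superlinear cost)** *There are absolute constants $c>0$ and $p_0<\infty$, a square $H\subset\mathbb R^2$, and functions $\varphi\in C_c^\infty(\operatorname{int}H)$ and $h\in C_c^\infty(\mathbb R)$ with the following property.*

*Let $p_0\le p\le\infty$ and $n=M^{340}$, with $M$ a large integer. There is an $h$-network $F_n$ with $n$ units, whose weight and Lipschitz constant are $n^{O(1)}$, such that $\|\varphi F_n\|_p\lesssim1$. For every $A$ and all sufficiently large such $n$,*
$$\|\varphi F_n-g\|_p\gtrsim1$$
*for all $\vartheta$-networks $g$ with at most $n^{1+c}$ units and weight at most $n^A$.*

**Proof:** Take the lines of Lemma 4.2. Let $H$ be a fixed square containing a unit neighbourhood of their parts over $0\le x\le3$. Put
$$W=L^3,\qquad J=L^{12},\qquad n=L^{17}W,\qquad\rho=L^{-400},\qquad\delta=\rho/W,\qquad K=n^c.$$
In exponents, $C$ denotes absolute constants independent of $c$. We take $c$ so small that each power $K^C$ below is at most $M^{1/10}$. Then we put $p_0=41/c$, so that $\delta^{-2/p}\le K$.

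A quantity is *negligible* if it is $O(n^{-A'})$ for every $A'$. Because the weights are polynomial, estimates that are uniformly negligible for single units remain negligible for $g$.

**(A) Test functions.** Fix a nonzero smooth function $\hat\Phi$ supported in the unit disc, and put $\Phi(z)=\int\hat\Phi(\zeta)e^{i\zeta\cdot z}d\zeta$. For $j\in\mathbb Z$ let
$$\zeta_j=(250,100)+10^6j\,(1/34,\,1),\qquad\chi_j(x,Y)=\int\hat\Phi\big((\xi x,\xi)-\zeta_j\big)\,|\xi|\,e^{i\xi Y}d\xi.$$
The substitution $\zeta=(\xi x,\xi)$ gives
$$\int\chi_j(x,ax+b)\,dx=\Phi(a,b)\,e^{i\zeta_j\cdot(a,b)}.\tag{4.4}$$
The function $\chi_0$ is supported in $2<x<3$. All other $\chi_j$ are supported in $1/40\le x\le1/30$. Only frequencies $|\xi|\ge1$ occur. For $|j|\le2K^3$ and all $l,m,A'$,
$$|\partial_x^l\partial_Y^m\chi_j|\lesssim(1+|j|)^{l+m+1}(1+|Y|)^{-A'}.\tag{4.5}$$

Replace each line $T$ by a bundle of $W$ parallel *strands* $Q=(T,m)$, $0\le m<W$. A strand has the transversal coordinate
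$$Y_Q=(y-a_Tx-b_T)/\delta-\Gamma m,$$
where $\Gamma$ is a large constant. There are $n$ strands, and each bundle has width $O(\rho)$. Define
$$I_Q^j(v)=-\delta^{-1}\iint v(x,y)\,(\partial_Y\chi_j)(x,Y_Q)\,dx\,dy.$$
For $v=g$, the part of this integral outside $H$ is negligible.

Up to a function of $x$ alone, which these functionals annihilate, we can write $g=\sum_ic_i\vartheta(Y_Q-a_ix-b_i)$. The parameters $(a_i,b_i)$ are taken relative to $Q$. By (4.4),
$$I_Q^j(g)=\sum_ic_i\,\Phi(a_i,b_i)\,e^{i\zeta_j\cdot(a_i,b_i)}.\tag{4.6}$$

**(B) The target.** Choose real $\varphi_0\in C_c^\infty((2,3))$ and $h\in C_c^\infty(\mathbb R)$ with $|\iint\varphi_0(x)h(Y)\,\partial_Y\chi_0\,dx\,dY|=1$. Put
$$f=\varphi_0(x)\sum_Qh(Y_Q).$$
Multiplying $\varphi_0$ by a fixed cutoff in $y$, which does not change $f$, gives $\varphi$. We take $F_n=(n\delta)^{-1/p}\sum_Qh(Y_Q)$.

By property 2, $f$ is bounded. Its support has area $O(n\delta)$, so $\|f\|_p\lesssim(n\delta)^{1/p}$.

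In $I_Q^0(f)$ the strand $Q$ contributes a number of modulus $1$. The other strands of its bundle contribute at most $1/10$ if $\Gamma$ is large. By property 1, any other bundle comes within $L^{-300}$ of $Q$ only over an $x$-interval of length $O(L^{-200})$. Hence $|I_Q^0(f)|\ge3/4$.

Suppose, for a contradiction, that $g$ has at most $Kn$ units and $\|f-g\|_p\le c_1(n\delta)^{1/p}$, where $c_1$ is a small absolute constant. Property 2 and (4.5) give $\sum_Q|\partial_Y\chi_0(x,Y_Q)|\lesssim1$. By Hölder's inequality, the sequence $(I_Q^0(f-g))_Q$ has $\ell^p$-norm $O(c_1n^{1/p})$. Therefore
$$|I_Q^0(g)|\ge1/2\quad\text{for at least $n/2$ strands.}\tag{4.7}$$
Also $\|g\|_p\lesssim1$, so by the choice of $p_0$,
$$\frac1{|E|}\int_E|g|^2\lesssim K^2\quad\text{for every square $E\subset H$ of side at least $\delta$.}\tag{4.8}$$

**(C) The network does not vanish where the target does.** Each unit satisfies $|(a_i,b_i)|\le K$ for only $O(K)$ strands. So all but $O(n/K)$ strands have at most $K^3$ such units. The remaining units contribute negligibly to (4.6).

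Apply Lemma 4.3 together with (4.7). At least $n/4$ strands, which we call *good*, have an index $j=j(Q)$ with
$$0<|j|<2K^3,\qquad|I_Q^j(g)|\ge K^{-2}.$$
For a good strand put
$$G_Q(x)=-\delta^{-1}\int g(x,y)(\partial_Y\chi_j)(x,Y_Q)\,dy=\sum_ic_i\,\chi_j(x,a_ix+b_i).$$
This function is supported in $[1/40,1/30]$ and has integral $I_Q^j(g)$.

Fix a Schwartz function $\nu$ with $\hat\nu=1$ near $0$, and write $\nu_t(x)=t^{-1}\nu(x/t)$. Put $\ell=L^{-5}$. By (4.5) and (4.8), $G_Q*\nu_\ell$ is $O(K^C)$ and its derivative is $O(K^C/\ell)$. Riemann sums over the progressions in property 3 therefore have error $O(K^C/L)$. Summing over good strands $Q=(T,m)$ and over $u\in U$, we get
$$\sum_{Q,u}\big|(G_Q*\nu_\ell)(x(T,u))\big|\gtrsim K^{-2}nJ.\tag{4.9}$$

**(D) Localization at the multiple points.** We show that $\ell$ can be replaced by $\rho$ in (4.9). Consider one term $q(x)=\chi_j(x,ax+b)$, a point $x_0=x(T,u)$, and $t\in\{\ell,\rho\}$.

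- If $|a|\le L^4$, then $q*\nu_t-q$ is negligible. This follows from (4.5), Taylor's formula, and the vanishing moments of $\nu$.
- If $|a|>K/t$, then $q*\nu_t$ is negligible. Insert the definition of $\chi_j$ and integrate by parts in $x$ against $e^{i\xi ax}$. Each step gains a factor $1/(|a|t)$.
- If $|a|\le K/t$ and $|ax_0+b|>K^3$, then $(q*\nu_t)(x_0)$ is negligible, by the decay of $\nu$ and $\chi_j$.

So the two convolutions of $G_Q$ agree at $x_0$ up to a negligible error, unless some unit satisfies
$$L^4<|a_i|\le K/\rho,\qquad|a_ix_0+b_i|\le K^3.$$
In that case we say that the unit *spoils* the pair $(Q,u)$.

We count the pairs spoiled by one unit. In the original coordinates, its jump line passes within $O(\rho)$ of $P(T,u)$, and its slope differs from $a_T$ by some $\theta\in(L\rho,K/W]$. By property 1, this leaves $O(M^2K^2L^{11})$ lines $T$. For each of them, $x(T,u)$ is confined to an interval of length $O(\rho/\theta)$.

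For at most one of these lines $\theta<L^{-150}$. Its interval has length $O(1/L)$ and, by property 3, contains $O(J/L)$ abscissas. For every other line the interval has length $O(L^{-250})$ and contains at most one. Each pair $(T,u)$ accounts for $O(K^3)$ strands.

One unit therefore spoils $O(K^5M^2L^{11})$ pairs, and all units together spoil $O(K^6M^{-15}nJ)$. Each term in (4.9) is $O(K^C)$, so the spoiled pairs can be discarded. We obtain
$$\sum_{Q,u}\big|(G_Q*\nu_\rho)(x(T,u))\big|\gtrsim K^{-2}nJ.\tag{4.10}$$

**(E) Orthogonality at a multiple point.** Fix $u$ and one class from property 4, with common point $P=(x_0,y_0)$. For a good strand of a line in this class, $(G_Q*\nu_\rho)(x_0)=\iint g\psi_Q$, where
$$\psi_Q=-\delta^{-1}\nu_\rho(x_0-x)\,(\partial_Y\chi_{j(Q)})(x,Y_Q).$$
Up to a negligible error, all these integrals may be restricted to a square $E$ of side $O(K\rho)$ about $P$.

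For strands $(T,m)$ and $(T,m')$ of one bundle, (4.5) gives
$$|\langle\psi_Q,\psi_{Q'}\rangle|\lesssim\frac{K^C}{\delta\rho\,(1+|m-m'|)^2}.$$
For different bundles we have $Y_{Q'}=Y_Q-ax-b$ with $|a|\rho\ge W/M$. Integration by parts in $x$, with $Y_Q$ fixed, shows that their inner product is negligible.

By Schur's test, the Gram matrix of the $\psi_Q$ has norm $O(K^C/(\delta\rho))$. Together with (4.8), this gives
$$\sum_Q\Big|\iint g\psi_Q\Big|^2\lesssim\frac{K^C}{\delta\rho}\,K^2|E|\lesssim K^CW.$$
There are $O(JL^{17}/M)$ classes in all. Hence
$$\sum_{Q,u}\big|(G_Q*\nu_\rho)(x(T,u))\big|^2\lesssim K^CnJ/M.$$
There are at most $nJ$ terms, so (4.10) and the Cauchy–Schwarz inequality give $M\lesssim K^C$. This is false for large $M$. □

For $p=\infty$ the bound on the weight of $g$ is superfluous. Merge units with the same jump line, and absorb into a constant those whose lines miss the interior of the square. Every remaining coefficient is then a jump of $g$, so it is at most $2\|g\|_\infty$.

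**Theorem 4.5 (Rates depend on $\sigma$ for large $p$)** *Let $c$ and $p_0$ be as in Proposition 4.4. Let $d\ge2$, $p_0\le p\le\infty$ and $0<\alpha\le1$. There is $f\in\mathcal L^p(H)$, vanishing near $\partial H$ and continuous if $p=\infty$, such that for every smooth sigmoid $\tau$*
$$\alpha_\tau(f)\ge\alpha,\qquad\alpha_\vartheta(f)\le\frac\alpha{1+c}.$$

**Proof:** Place an affine copy of the construction inside $H$, multiplying by a fixed cutoff in the remaining $d-2$ variables. Denote the resulting functions $\varphi F_n$ by $f_n$. The conclusion of Proposition 4.4 persists, by restriction to planar sections. Put
$$f=\sum_jn_j^{-\alpha}f_{n_j},$$
where the admissible integers $n_j$ increase rapidly.

The $j$-th partial sum is $\varphi$ times an $h$-network with at most $2n_j$ units. Its weight and Lipschitz constant are polynomial in $n_j$. Given $N$, apply Theorem 3.2(a) to the last partial sum with $2n_j\le N^{1-\varepsilon}$. The tail is $O(n_{j+1}^{-\alpha})=O(N^{-(1-\varepsilon)\alpha})$. Hence $\alpha_\tau(f)\ge\alpha$.

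Next, any fixed function in $C_c^\infty$ is uniformly within $O(1/N)$ of a $\vartheta$-network with $N$ units and bounded weight. Indeed, expand it in a real Fourier series on a cube containing $H$. Let $v_k$ be the supremum plus the variation of the profile of the $k$-th term, on the relevant interval. Give that term $\lfloor N\sqrt{v_k}/\sum_l\sqrt{v_l}\rfloor$ steps. The total error is $O((\sum_k\sqrt{v_k})^2/N)$.

We can therefore choose each $n_j$ so large that, with $N_j=\lfloor n_j^{1+c}/2\rfloor$ units and weight at most $n_j$, the sum of the earlier terms is approximated within $n_j^{-1-c/2}$. We also require the sum of the later terms to have norm $o(n_j^{-\alpha})$.

Suppose that $\alpha_\vartheta(f)>\alpha/(1+c)$. Then $f$ is approximated within $o(n_j^{-\alpha})$ by a network with $N_j$ units and polynomial weight. Subtract the approximant of the earlier terms and multiply by $n_j^\alpha$. The result approximates $f_{n_j}$ within $o(1)$, has at most $n_j^{1+c}$ units, and has polynomial weight. This contradicts Proposition 4.4. □

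## 5 Conclusion

We have compared regular sigmoids on individual targets that vanish near the boundary, allowing polynomially bounded output weights. For $2\le p\le4$, the independence that [S08] established for the variation holds for the true exponent of approximation, up to the value $1$. For $1\le p<2$ it fails, and below that value the worst possible loss is exactly the factor $p/2$. It fails again for all sufficiently large $p$ and in the supremum norm.

We have not determined what happens for $4<p<p_0$, and the value of $p_0$ given by our proof is large. Our constants depend on the dimension, and the exponents disregard factors $n^{o(1)}$. We also do not know whether the cutoff in Theorem 3.3 can be removed for targets that do not vanish near the boundary.
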